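# Distributed Classification under Arbitrary Label Noise via Minimum-Mass Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sites holding differently distributed data can learn a common classifier to error $\epsilon$ with communication logarithmic in $1/\epsilon$, provided the labels are noiseless. Under general noise, known protocols of this cost come only within a constant factor of the optimal error, and in the agnostic model optimal error requires communication polynomial in $1/\epsilon$. We show that this barrier comes from misspecification and not from noise. Suppose a class of VC dimension $d$ contains a rule that is Bayes optimal at each of $k$ sites. Then $O(\log(k/\epsilon))$ rounds of $\tilde O(d)$ examples give excess risk $\epsilon$ at every site, with no condition on the noise and with $\tilde O(d/\epsilon^2)$ observations per site. For arbitrary distributions we obtain error $\mathrm{opt}+\gamma\zeta+\epsilon$ with communication $\tilde O(d/\gamma^2+k/\gamma)$, where $\zeta$ is the approximation error of the class. Finally, we show that the local sample size is necessary up to logarithms: with a small constant times $d/\epsilon^2$ observations per site, nearly a full centralized sample may have to be communicated.

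*Keywords:* distributed learning, communication complexity, label noise, boosting.

## 1 Introduction

Training data are often spread over hospitals, devices, or data centers that serve different populations. A classifier fit at one site may be useless at another, and pooling the data may cost too much. When the labels are noiseless, boosting resolves this difficulty. The sites exchange $O(d\log(1/\epsilon))$ examples, which is exponentially fewer in $\epsilon$ than a centralized learner uses (Balcan et al., 2012; Daumé et al., 2012).

Real labels are noisy, and then much less is available. Protocols with logarithmic communication guarantee error $C\cdot\mathrm{opt}+\epsilon$ for a constant $C>4$, where $\mathrm{opt}$ is the best error in the class (Chen et al., 2016). If a fifth of the labels are flipped, this guarantee is worse than guessing. Moreover, error $\mathrm{opt}+\epsilon$ requires communication $\tilde\Omega(1/\epsilon)$ in the worst case (Kane et al., 2019). But $\mathrm{opt}$ is the sum of the Bayes risk and the approximation error of the class, and these results leave open which of the two makes communication expensive. In particular, if the class contains the Bayes rule and the noise is otherwise arbitrary, can the Bayes risk be approached with logarithmic communication and ordinary sample sizes?

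In this paper we show that it can, for every VC class. Each site first reweights and relabels its own sample, using the least total weight that preserves the comparisons between classifiers. This subtracts the Bayes risk from the objective without estimating the noise. A multiplicative guarantee for the new objective then multiplies only the approximation error. We give two protocols for the new objective. The first has essentially the cost of the noiseless protocol and a guarantee for every site. The second brings the multiplicative factor down to $1+\gamma$. We then show that a polynomial dependence on $1/\gamma$ is unavoidable, and that the first protocol's local sample size is nearly the smallest that allows low communication.

### 1.1 Problem setting

Let $\mathcal H$ be a class of maps $\mathcal X\to\{\pm1\}$ with VC dimension $d\ge1$. There are $k$ sites. Site $i$ holds $m$ independent draws from a distribution $P_i$ on $\mathcal X\times\{\pm1\}$, independently of the other sites. Both the marginals and the conditional label distributions may differ across sites. Write
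$$\mu_i(x)=\mathbb E_i[Y\mid X=x],\qquad R_i(f)=P_i(f(X)\ne Y),\qquad R_i^*=\tfrac12\big(1-\mathbb E_i|\mu_i(X)|\big).$$
The excess risk at site $i$ is $\mathcal E_i(f)=R_i(f)-R_i^*$. Let $R=\frac1k\sum_iR_i$ and $\mathrm{opt}=\inf_{h\in\mathcal H}R(h)$. The average and worst-site approximation errors are
$$\zeta=\inf_{h\in\mathcal H}\frac1k\sum_i\mathcal E_i(h),\qquad \zeta_\infty=\inf_{h\in\mathcal H}\max_i\mathcal E_i(h).$$
We call $\mathcal H$ *well-specified* if some $h^*\in\mathcal H$ is Bayes optimal at every site. Then $\zeta=\zeta_\infty=0$. This condition, also known as benign noise, restricts only the sign of $\mu_i$. Labels may be arbitrarily close to fair coins on any part of the space.

The sites communicate by writing on a shared board, and they may use public and private randomness. The board and the public randomness determine who writes next and which classifier is output. The output need not lie in $\mathcal H$. Following Balcan et al. (2012) and Kane et al. (2019), a message is either a bit or an instance from the sender's sample together with a label. The *cost* of a protocol is the maximum number of messages.

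Throughout, $\epsilon,\delta\in(0,1/2]$, logarithms are natural unless marked, and $C$ denotes a large enough universal constant. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $k$, $1/\epsilon$ and $1/\delta$. We make the usual measurability assumptions.

### 1.2 Related Literature

**Communication in distributed classification.** In the noiseless case, Balcan et al. (2012) use $O(\log(1/\epsilon))$ rounds, each with $O(d)$ examples and $O(k\log d)$ bits. For finite classes they also obtain error $O(\mathrm{opt})+\epsilon$. Chen et al. (2016) use smooth boosting to obtain error $2\,\mathrm{opt}/(1/2-\beta)+\epsilon$ for VC classes, for a parameter $\beta\in(0,1/2)$. Kane et al. (2019) prove the $\tilde\Omega(1/\epsilon)$ agnostic lower bound by a reduction from set disjointness.

Filmus et al. (2022) match the best training error with communication proportional to the number of training mistakes. Under a constant noise rate, that number is proportional to the sample size. Blum et al. (2021) study communication in collaborative learning with random classification noise. Hanashiro et al. (2026) study the sample complexity of learning from several distributions with bounded noise.

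**Reweighting and boosting.** Kallus (2021) optimizes over reweighted and recentered objectives that share a pointwise optimal rule, in order to reduce variance in policy learning. We also optimize over equivalent objectives, with total mass as the criterion. Hanneke and Yang (2015) exploit benign noise in active learning by partitioning the space finely and giving up on noisy cells. Our linear program needs no partition. It has the form of the Dantzig selector (Candès and Tao, 2007), and its constraints are multiaccuracy constraints (Hébert-Johnson et al., 2018).

Our first protocol combines smooth boosting by entropy projection (Barak et al., 2009; Chen et al., 2016) with multiplicative weights over sites (Chen et al., 2018; Nguyen and Zakynthinou, 2018). Our second isolates a small difficult region and fits it separately, an idea due to Hanneke (2025) in active learning. We build that region by weight doubling, as in Littlestone (1988).

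**Lower bounds for distributed estimation.** Detecting one biased coordinate among many is expensive in communication (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018), and such costs add over independent problems (Garg et al., 2014). Our sample size lower bound uses these methods. It has to cover local signals of order $\sqrt{\log N}$ among $N$ coordinates, and protocols that send a whole example at unit cost.

## 2 Reweighting the Local Samples

In this section we consider one site and drop the index $i$.

### 2.1 Reweighting the Population

The excess risk can be written as
$$\mathcal E(f)=\mathbb E\big[|\mu(X)|\,\mathbf 1\{f(X)\ne\operatorname{sign}\mu(X)\}\big].$$
It is therefore the error on a noiseless population in which $x$ has weight $|\mu(x)|$ and its Bayes label. If the sites could sample from these populations, the well-specified problem would reduce to the noiseless one.

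They cannot do so, because $|\mu|$ is an arbitrary function and cannot be estimated at any uniform rate. Nor can they ignore the weights and relabel their data with a locally learned classifier. Where $\mu$ is near zero, that classifier may disagree with $h^*$ on a set of constant probability. The relabeled samples of different sites may then be far from consistent with any one member of $\mathcal H$.

### 2.2 Reweighting the Sample

We do not need the true weights. Any weights will do if they preserve comparisons between the relevant classifiers and have no more mass than the true weights.

Fix a class $\mathcal F$ of classifiers, which will contain $\mathcal H$ and every possible output of the protocol. Given the sample $(x_j,y_j)_{j\le m}$ and $u\in\mathbb R^m$, write
$$\langle u,f\rangle=\frac1m\sum_ju_jf(x_j),\qquad \|u\|=\frac1m\sum_j|u_j|.$$
For a tolerance $\tau>0$, the site solves the linear program
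$$\min_u\ \|u\|\quad\text{subject to}\quad |\langle u-y,f\rangle|\le\tau\ \ \text{for all }f\in\mathcal F.\tag{1}$$
Since $u=y$ is feasible, the solution has $\|u\|\le1$. Let $\nu$ be the measure that puts mass $|u_j|/m$ on the labeled point $(x_j,\operatorname{sign}u_j)$. The error under $\nu$ is
$$L(f)=\nu\{(x,y):f(x)\ne y\}=\tfrac12\big(\|u\|-\langle u,f\rangle\big).\tag{2}$$

**Lemma 2.1.** *Suppose $\mathcal F$ has VC dimension at most $D$ and $m\ge C(D+\log(1/\delta))/\tau^2$. With probability at least $1-\delta$, all $f,g\in\mathcal F$ satisfy*
$$\big|L(f)-L(g)-\big(R(f)-R(g)\big)\big|\le2\tau,\qquad L(f)\le\mathcal E(f)+\tau.$$

The first inequality says that $L$ and $R$ agree up to a shift. The second says that the shift removes at least the Bayes risk, up to the tolerance. The lemma makes no assumption on the distribution, and solving (1) takes no communication.

## 3 Learning with Little Communication

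After reweighting, site $i$ holds a finitely supported measure $\nu_i$ of mass at most one, with error function $L_i$. The two lemmas in this section hold for any such measures. The two theorems combine them with Lemma 2.1.

### 3.1 The Well-Specified Case

Fix $\kappa_0\in(0,1/2]$, and let $T$ be the smallest odd integer larger than $4\log(k/\kappa_0)$. The protocol keeps a list of accepted hypotheses, initially empty, and a level $\kappa$, initially $\kappa_0$. Let $M(z)$ be the number of accepted hypotheses that err on the labeled point $z$. Call site $i$ *active* if $\nu_i$ has mass at least $\kappa$. Each round has three steps.

1. Each site announces whether it is active. Each active site computes
$$Z_i=\max_{Q}\ \sum_zQ(z)\Big(M(z)-\log\frac{Q(z)}{\nu_i(z)}\Big)\tag{3}$$
over probability measures $Q\le\nu_i/\kappa$. It keeps the maximizer $Q_i$ and posts $\lfloor Z_i\rfloor$.
2. Public randomness selects $C(d+\log(T/\delta))$ active sites independently, with probabilities $p_i\propto e^{\lfloor Z_i\rfloor}$. Each time site $i$ is selected, it posts a draw from $Q_i$.
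3. Let $h\in\mathcal H$ minimize the error on the points just posted, with ties broken by a fixed rule. If its error rate is at most $1/30$, accept $h$. Otherwise, double $\kappa$.

The protocol stops when $T$ hypotheses have been accepted, and it outputs their majority vote. If at some point no site is active, it outputs a fixed member of $\mathcal H$.

**Lemma 3.1.** *Let $\omega_\infty=\min_{h\in\mathcal H}\max_iL_i(h)$. The protocol takes $O(T)$ rounds, each with $O(d+\log(T/\delta))$ points and $O(k\log T)$ bits. With probability at least $1-\delta$, its output $f$ satisfies*
$$\max_iL_i(f)\le\max\{\kappa_0,\,120\,\omega_\infty\}.$$

**Theorem 3.2.** *Let $\Lambda=\log(8k/\epsilon)$ and suppose*
$$m\ge C\,\frac{d\Lambda\log\Lambda+\log(k/\delta)}{\epsilon^2}.$$
*There is a protocol with $O(\Lambda)$ rounds, each with $O(d+\log(\Lambda/\delta))$ points and $O(k\log\Lambda)$ bits, with the following guarantee. For any $P_1,\dots,P_k$, with probability at least $1-\delta$, its output satisfies*
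$$\max_i\mathcal E_i(f)\le121\,\zeta_\infty+\epsilon.$$
*In particular, if $\mathcal H$ is well-specified, then $f$ is within $\epsilon$ of the Bayes risk at every site.*

This answers the question in the introduction. The noise enters neither the cost nor the sample size, and the protocol does not need to know $\zeta_\infty$. Up to logarithms, each site uses as much data as it would need in the worst case to learn for its own population alone.

### 3.2 The Misspecified Case

We next consider the average risk and remove the constant in front of the approximation error. Let $\nu=\frac1k\sum_i\nu_i$, $L=\frac1k\sum_iL_i$, and $\omega=\min_{h\in\mathcal H}L(h)$. The main step turns a classifier with error at most $\rho$ into one with error at most $\omega+\eta$. Up to logarithms, its cost depends on $\rho$ and $\eta$ only through their ratio.

**Lemma 3.3.** *Suppose all sites know a classifier $g$ and numbers $0<\eta\le\rho\le1$ with $L(g)\le\rho$. Let $J=\lceil\log_2(1/\rho)\rceil+1$. There is a protocol of cost $\tilde O(d(\rho/\eta)^2+k\rho/\eta)$ whose output satisfies $L(f)\le\omega+\eta$ with probability at least $1-\delta$.*

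*The output always has the following form. For some $n\le24J\rho/\eta$ and $h_1,\dots,h_n,\hat h\in\mathcal H$, it equals $\hat h$ where at least $J$ of $h_1,\dots,h_n$ disagree with $g$, and it equals $g$ elsewhere.*

The protocol repeatedly looks for a hypothesis that appears to improve on $g$. Points that $g$ classifies correctly start with very small weight, and their weight doubles whenever such a hypothesis contests them. Points contested $J$ times are set aside. When the search fails, $g$ is nearly optimal on the remaining points. The region set aside has mass $O(J\rho)$, so a small sample suffices to fit it.

Applying this step logarithmically many times gives the following result.

**Theorem 3.4.** *For every $\gamma\in(0,1]$ there is a protocol of cost $\tilde O(d/\gamma^2+k/\gamma)$, using $m=\tilde O(d/(\gamma\epsilon^2))$ observations per site, with the following guarantee. For any $P_1,\dots,P_k$, with probability at least $1-\delta$,*
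$$R(f)\le\mathrm{opt}+\gamma\zeta+\epsilon.$$

Since $\zeta\le\mathrm{opt}$, the error is at most $(1+\gamma)\,\mathrm{opt}+\epsilon$. This improves the factor of Chen et al. (2016) even when the labels are deterministic.

If $\zeta\le q$ for a known $q$, we may take $\gamma=\min\{1,\epsilon/q\}$. The error is then at most $\mathrm{opt}+2\epsilon$, at cost
$$\tilde O\big(d(1+q/\epsilon)^2+k(1+q/\epsilon)\big).\tag{4}$$
So the cost is polylogarithmic in $1/\epsilon$ whenever $q/\epsilon$ is, however large the Bayes risk may be.

## 4 Lower Bounds

### 4.1 The Approximation Error

Rescaling the disjointness argument of Kane et al. (2019) shows that a polynomial dependence on $q/\epsilon$ in (4) is necessary.

**Lemma 4.1.** *Let $\epsilon<q\le1$ and $r=\lceil q/\epsilon\rceil-1$, with $r$ larger than a universal constant. There is a class of VC dimension one with the following property. Any two-site protocol that attains $R(f)\le\mathrm{opt}+\epsilon$ with probability $2/3$ whenever $\zeta\le q$ has cost $\Omega(r/\log r)$, regardless of $m$.*

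### 4.2 The Local Sample Size

Theorem 3.2 asks for about $d/\epsilon^2$ observations at every site. For the average risk, a centralized learner needs only that many in total. One might therefore hope that many sites could make up for small local samples at little cost. This fails even when all sites have the same distribution.

**Theorem 4.2.** *For every $s\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds whenever $d_0\le d\le1/\epsilon$. There is a class of VC dimension at most $d$ for which, if $m\le cd/\epsilon^2$ and $k$ is arbitrary, any protocol that attains excess risk $\epsilon$ with probability $2/3$ on all well-specified instances with $P_1=\dots=P_k$ has cost at least*
$$c\,d\,\min\{2^d,\epsilon^{-2}\}^{1-s}.$$

For $2\log_2(1/\epsilon)\le d\le 1/\epsilon$ the bound is $cd\,\epsilon^{-2+2s}$. Posting a full centralized sample costs $O(d/\epsilon^2)$. Thus, as $m$ falls by a logarithmic factor from the value in Theorem 3.2, the worst-case cost jumps from $\tilde O(d+k)$ to nearly the cost of pooling.

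## 5 Discussion

### 5.1 Smaller Samples under Margin Conditions

Under the margin condition of Tsybakov (2004), a single site can learn from fewer than $d/\epsilon^2$ observations. A localized version of (1) keeps this benefit.

**Lemma 5.1.** *Suppose $\mathcal H$ is well-specified. Suppose also that, for some $a\ge1$ and $\alpha\in(0,1]$, we have $P_i(f\ne h^*)\le a\,\mathcal E_i(f)^\alpha$ for all sites $i$ and all classifiers $f$. Then $m=\tilde O(a\,d\,\epsilon^{\alpha-2})$ suffices to obtain $\max_i\mathcal E_i(f)\le\epsilon$ with probability $1-\delta$, with the communication of Theorem 3.2. The protocol does not use $a$ or $\alpha$.*

### 5.2 Computation and Properness

Our results concern communication and sample size. Program (1) has a pair of constraints for each labeling of the sample by $\mathcal F$. Separating over them is a weighted classification problem for $\mathcal F$, and we do not claim that it can be solved efficiently in general. Our outputs are also improper. For general VC classes this is needed for low communication even without noise (Kane et al., 2019).

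### 5.3 Remaining Gaps

For two sites, the exponent of $q/\epsilon$ in the optimal cost lies between one (Lemma 4.1) and two (equation (4)). We do not determine it. We also do not know whether the factor $\Lambda\log\Lambda$ in the sample size of Theorem 3.2, or the factor $1/\gamma$ in that of Theorem 3.4, can be removed.

## 6 Conclusion

We studied how label noise affects the communication needed to learn a classifier from heterogeneous sites. If each site has enough data to learn for itself, a local reweighting removes the noise from the objective. The cost is then governed by the ratio of the approximation error to the target accuracy, and it is logarithmic in that accuracy when the class is well-specified. If the sites have somewhat less data, nearly pooling it can be unavoidable.

## References

Balcan, M.-F., Blum, A., Fine, S. and Mansour, Y. (2012). Distributed learning, communication complexity and privacy. *COLT*.

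Barak, B., Hardt, M. and Kale, S. (2009). The uniform hardcore lemma via approximate Bregman projections. *SODA*.

Blum, A., Heinecke, S. and Reyzin, L. (2021). Communication-aware collaborative learning. *AAAI*.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.

Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*.

Chen, J., Zhang, Q. and Zhou, Y. (2018). Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*.

Chen, S.-T., Balcan, M.-F. and Chau, D. H. (2016). Communication efficient distributed agnostic boosting. *AISTATS*.

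Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Daumé III, H., Phillips, J., Saha, A. and Venkatasubramanian, S. (2012). Efficient protocols for distributed classification and optimization. *ALT*.

Filmus, Y., Mehalel, I. and Moran, S. (2022). A resilient distributed boosting algorithm. *ICML*.

Garg, A., Ma, T. and Nguyen, H. (2014). On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*.

Hanashiro, R., Shetty, A. and Jaillet, P. (2026). Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039.

Hanneke, S. (2025). Agnostic active learning is always better than passive learning. *NeurIPS*.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*.

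Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *JASA*.

Kalyanasundaram, B. and Schnitger, G. (1992). The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*.

Kane, D., Livni, R., Moran, S. and Yehudayoff, A. (2019). On communication complexity of classification problems. *COLT*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*.

Nguyen, H. and Zakynthinou, L. (2018). Improved algorithms for collaborative PAC learning. *NeurIPS*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

Tsybakov, A. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*.

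## Appendix A: Omitted Proofs

We use three standard facts from VC theory (see Boucheron et al., 2005). In the first two, $Q_n$ is the empirical measure of $n$ independent draws from $Q$, and the bounds hold uniformly over a class of VC dimension at most $D$ with probability at least $1-\delta$.

- **(F1)** $|Q_n(A)-Q(A)|\le C\sqrt{(D+\log(1/\delta))/n}$. By contraction, the same bound holds for averages of $v(X,Y)f(X)$, where $v$ is fixed with $|v|\le1$ and $f$ ranges over the class.
- **(F2)** For $n\ge D$, $|Q_n(A)-Q(A)|\le\sqrt{\lambda Q(A)}+\lambda$, where $\lambda=C(D\log(en/D)+\log(1/\delta))/n$. In particular, for $p\in(0,1]$, the deviation is at most $(Q(A)+p)/4$ once $n\ge C(D\log(2/p)+\log(1/\delta))/p$.
- **(F3)** Let $T\ge2$. Suppose each member of $\mathcal F$ is obtained by applying one of $T^{O(T)}$ fixed Boolean functions to $T$ members of $\mathcal H$. Then $\mathcal F$ has VC dimension $O(dT\log T)$. Indeed, by Sauer's lemma, a shattered set of size $n\ge d$ satisfies $2^n\le T^{O(T)}(en/d)^{dT}$.

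### Proof of Lemma 2.1

Identify $\mu$ with the vector $(\mu(x_j))_j$, and note that $\mathbb E[\mu(X)f(X)]=\mathbb E[Yf(X)]$. By (F1) and Hoeffding's inequality, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
$$|\langle y,f\rangle-\mathbb E[Yf]|\le\tfrac\tau2,\qquad|\langle\mu,f\rangle-\mathbb E[Yf]|\le\tfrac\tau2,\qquad\|\mu\|\le\mathbb E|\mu|+\tfrac\tau2.$$
On this event $\mu$ is feasible in (1). Hence the solution $u$ has $\|u\|\le\mathbb E|\mu|+\tau/2$. Feasibility of $u$ gives $|\langle u,f\rangle-\mathbb E[Yf]|\le3\tau/2$.

Since $R(f)=\frac12(1-\mathbb E[Yf])$, the first claim follows from (2). For the second,
$$L(f)\le\tfrac12\big(\mathbb E|\mu|-\mathbb E[Yf]\big)+\tau=\mathcal E(f)+\tau.\qquad\square$$

### Proof of Lemma 3.1

No site is active once $\kappa>1$, so there are at most $T+\log_2(1/\kappa_0)+1=O(T)$ rounds. Every feasible $Q$ in (3) has $0\le\sum_zQ(z)\log(Q(z)/\nu_i(z))\le\log(1/\kappa)$, where the lower bound uses that $\nu_i$ has mass at most one. Hence $|Z_i|\le T$, and the stated cost follows.

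In each round the posted points are independent draws from $\bar Q=\sum_ip_iQ_i$. By (F1) and a union bound, with probability at least $1-\delta$, in every round the empirical error of every $h\in\mathcal H$ is within $1/60$ of its error under $\bar Q$. Assume this event.

*The level stays small.* If $\kappa$ is doubled, every hypothesis has error more than $1/60$ under $\bar Q$. The hypothesis attaining $\omega_\infty$ has error at most $\omega_\infty/\kappa$ under each $Q_i$. So $\kappa<60\,\omega_\infty$ before the doubling. Thus $\kappa\le\max\{\kappa_0,120\,\omega_\infty\}$ throughout.

*The potential grows slowly.* Let $\Psi=\sum_ie^{Z_i}$, summed over active sites. Initially $Z_i\le0$, so $\Psi\le k$. Doubling $\kappa$ shrinks the feasible sets and cannot increase $\Psi$.

Now suppose $h$ is accepted. Let $\ell$ be its mistake indicator and $e_i=\mathbb E_{Q_i}\ell$. Let $F_i(Q)$ be the objective in (3) before the update. Up to an additive constant, $F_i(Q)=-\mathrm{KL}(Q\|G_i)$ with $G_i\propto\nu_ie^M$. So $Q_i$ is the entropy projection of $G_i$ onto a closed convex set. The Pythagorean inequality (Csiszár, 1975) gives
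$$F_i(Q)\le Z_i-\mathrm{KL}(Q\|Q_i)$$
for every feasible $Q$. The updated value therefore satisfies
$$Z_i'\le Z_i+\sup_Q\big\{\mathbb E_Q\ell-\mathrm{KL}(Q\|Q_i)\big\}=Z_i+\log\big(1+(e-1)e_i\big).$$
We have $e^{Z_i}/\Psi\le e\,p_i$ and $\sum_ip_ie_i\le\frac1{30}+\frac1{60}=\frac1{20}$. Hence
$$\Psi'\le\Psi\Big(1+\frac{e(e-1)}{20}\Big)\le e^{1/4}\,\Psi.$$
After $T$ acceptances, $\Psi\le ke^{T/4}$.

*The output is accurate.* We claim that $L_i(f)<\kappa$ for all $i$, where $\kappa$ is the final level. This is immediate if no site is active. Otherwise, suppose $L_i(f)\ge\kappa$, and let $Q$ be $\nu_i$ restricted to the mistakes of $f$ and normalized. Then $Q$ is feasible in (3), and $M>T/2$ on its support. So $Z_i\ge T/2-\log(1/\kappa_0)$. Together with the bound on $\Psi$, this gives $T\le4\log(k/\kappa_0)$, a contradiction. $\square$

### Proof of Theorem 3.2

Set $\kappa_0=\epsilon/2$ and $\tau=\epsilon/250$. Let $\mathcal F$ consist of the majority votes of $T$ members of $\mathcal H$, with repetition allowed. It contains $\mathcal H$, and by (F3) it has VC dimension $O(d\Lambda\log\Lambda)$. Each site solves (1), and the sites then run the protocol of Section 3.1.

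Apply Lemma 2.1 at each site with failure probability $\delta/(2k)$, and apply Lemma 3.1 with failure probability $\delta/2$. The second inequality of Lemma 2.1 gives $\omega_\infty\le\zeta_\infty+\tau$. The first gives $\mathcal E_i(f)\le\mathcal E_i(h)+L_i(f)+2\tau$ for every $h\in\mathcal H$. Therefore
$$\max_i\mathcal E_i(f)\le\zeta_\infty+\kappa_0+120(\zeta_\infty+\tau)+2\tau\le121\,\zeta_\infty+\epsilon.\qquad\square$$

### Proof of Lemma 3.3

Set $\xi=\eta/12$ and $b=18J\rho$. Let $A_h=\{x:h(x)\ne g(x)\}$. These sets form a class of VC dimension $d$.

*Sampling.* Suppose site $i$ holds a measure $\pi_i$, and $\pi=\frac1k\sum_i\pi_i$ has mass at most $b$. Given $n_0$, let site $i$ post a Poisson process with intensity $n_0\pi_i/(kb)$. The posted points have the same law as the following sample. Take $N\sim\mathrm{Poisson}(n_0)$ independent draws from $\pi/b$, padded to a probability measure with a dummy point, and discard the dummy draws. Except with probability $2e^{-\Omega(n_0)}$, we have $N\in[2n_0/3,3n_0/2]$, and the cost is $O(k+n_0)$.

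Conditioning on $N$ gives two tools, each with failure probability at most $\delta'$.

(a) Take $n_0=C(b/\xi)(d\log(2b/\xi)+\log(1/\delta'))$. Let $\hat\pi(A)$ be $b/n_0$ times the number of posted points in $A$. By (F2) with $p=\xi/b$, all $h\in\mathcal H$ satisfy
$$\tfrac12\pi(A_h)-\xi\le\hat\pi(A_h)\le2\pi(A_h)+\xi.$$

(b) Take $n_0=C(b/\xi)^2(d+\log(1/\delta'))$. By (F1), a hypothesis with the fewest mistakes on the posted points has error under $\pi$ within $2\xi$ of the best in $\mathcal H$.

*The protocol.* Let $W$ and $V$ be the measures on instances obtained by restricting $\nu$ to the points that $g$ classifies wrongly and correctly, respectively. Then $W$ has mass at most $\rho$, and $V$ has mass at most one.

Keep a list of accepted hypotheses, initially empty, and let $c(x)$ count those that disagree with $g$ at $x$. Define
$$U=\{x:c(x)\ge J\},\qquad w(x)=2^{\min\{c(x),J\}-J},$$
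$$W'(A)=W(A\setminus U),\qquad V'(A)=\tfrac14\int_{A\setminus U}w\,dV.$$
Each site can compute its share of $W'$ and $V'$.

In each round, apply (a) to $W'$ and $V'$. If some $h\in\mathcal H$ has
$$\hat W'(A_h)\ge\hat V'(A_h)+3\xi,\tag{5}$$
accept one such $h$ and continue. Otherwise, apply (b) to the restriction of $\nu$ to $U$, obtaining $\hat h$. Output the classifier equal to $\hat h$ on $U$ and to $g$ elsewhere.

Abort and output $g$ if more than $2J\rho/\xi$ hypotheses would be accepted, or if a sampling call would post more than $3n_0/2$ points. There are then $O(J\rho/\eta)$ calls of type (a) and at most one of type (b). This gives the stated cost and the stated form of the output. Choose $\delta'$ to be $\delta$ divided by the maximum number of calls.

*Analysis.* Assume that all calls so far have succeeded. By (a) and (5), an accepted $h$ satisfies $2W'(A_h)\ge\frac12V'(A_h)+\xi$. Hence
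$$W'(A_h)\ge\xi/2,\qquad V'(A_h)\le4W'(A_h).$$
An instance lies in $A_h\setminus U$ for at most $J$ accepted hypotheses. So the values $W'(A_h)$, taken at the times of acceptance, sum to at most $J\rho$. In particular, at most $2J\rho/\xi$ hypotheses are accepted.

Accepting $h$ doubles $w$ on $A_h\setminus U$. This increases $\int w\,dV$ by $4V'(A_h)\le16W'(A_h)$. Thus at all times
$$\int w\,dV\le2^{-J}+16J\rho\le17J\rho.$$
Since $w=1$ on $U$, we also have $\nu(U)\le18J\rho$. So the next sampled measure has mass at most $b$, as (a) and (b) require. By induction and a union bound, with probability at least $1-\delta$, all calls succeed and the protocol does not abort.

In the last round (5) fails for every $h$. By (a), $W'(A_h)\le4V'(A_h)+10\xi$. Since $w\le1$, this implies
$$W(A_h\setminus U)-V(A_h\setminus U)\le10\xi.$$
The left side is the error of $g$ outside $U$ minus the error of $h$ outside $U$. Inside $U$, the error of $\hat h$ exceeds that of $h$ by at most $2\xi$. Hence $L(f)\le L(h)+12\xi=L(h)+\eta$ for every $h\in\mathcal H$. $\square$

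### Proof of Theorem 3.4

Set $\tau=\epsilon/5$ and $S=\lceil\log_2(1/\tau)\rceil$. We first describe the protocol on the reweighted samples, and then specify the class $\mathcal F$ used to obtain them.

Start from a fixed $g_0\in\mathcal H$. At stage $t=0,\dots,S-1$, site $i$ posts the integer $\lfloor L_i(g_t)/\tau\rfloor+1$. Let $\rho_t$ be $\tau$ times the average of these integers, capped at one. Then
$$\max\{L(g_t),\tau\}\le\rho_t\le L(g_t)+\tau.$$
Obtain $g_{t+1}$ from Lemma 3.3 with $g=g_t$, $\rho=\rho_t$, $\eta=\gamma\rho_t/2$, and failure probability $\delta/(2S)$. Output $f=g_S$. The total cost is $\tilde O(d/\gamma^2+k/\gamma)$.

If every stage succeeds, then $L(g_{t+1})\le\omega+\frac\gamma2(L(g_t)+\tau)$. Therefore
$$L(f)\le\frac{\omega+\gamma\tau/2}{1-\gamma/2}+2^{-S}\le(1+\gamma)\omega+2\tau.$$

The output is a Boolean function of at most $T=O(S^2/\gamma)$ members of $\mathcal H$. That function is determined by the two integers $J$ and $n$ of each stage, so there are $T^{O(T)}$ possibilities. Let $\mathcal F$ consist of $\mathcal H$ and all classifiers of this form. It does not depend on the data, and by (F3) it has VC dimension $\tilde O(d/\gamma)$.

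With the stated $m$, Lemma 2.1 holds at all sites with probability at least $1-\delta/2$. Averaging over sites gives $\omega\le\zeta+\tau$. For every $h\in\mathcal H$, using $L(h)\ge\omega$,
$$R(f)-R(h)\le L(f)-L(h)+2\tau\le\gamma\omega+4\tau\le\gamma\zeta+\epsilon.\qquad\square$$

### Proof of Lemma 4.1

Let $\mathcal X=\{0,1,\dots,r\}$. Let $\mathcal H$ contain $h_0\equiv-1$ and, for each $j\ge1$, the classifier that is positive only at $j$.

Suppose the sites hold sets $S_1,S_2\subseteq\{1,\dots,r\}$. Let $P_i$ put mass $1-q$ on $(0,-1)$ and mass $q/r$ on each $j\ge1$, labeled $+1$ exactly when $j\in S_i$. Then $\zeta\le R(h_0)\le q$, and each site can generate its own sample.

If the sets are disjoint, no classifier has $R(f)<R(h_0)$. If they intersect, then $\mathrm{opt}=R(h_0)-q/r<R(h_0)-\epsilon$, so a successful output has $R(f)<R(h_0)$. The sites can test this inequality by exchanging their mistake counts on $\{1,\dots,r\}$, which takes $O(\log r)$ bits.

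Each message of the protocol can be encoded in $O(\log r)$ bits. Deciding disjointness with success probability $2/3$ requires $\Omega(r)$ bits (Kalyanasundaram and Schnitger, 1992). The claim follows. $\square$

### Proof of Theorem 4.2

*The instances.* Set $\sigma=32\epsilon$ and $c_0=(s/12)^2$. Let $N=2^b$ be the largest power of two that is at most $\min\{2^d,c_0/(32\sigma^2)\}$. Set
$$K=\lfloor d/b\rfloor,\qquad r=\Big\lfloor\frac{c_0\log N}{N\sigma^2}\Big\rfloor.$$
Since $d_0\le d\le1/\epsilon$, a large enough $d_0$ ensures that $\sigma\le1$, $N\ge\max\{d,100\}$, and $r\ge30\log N$. We also have $d/(2b)\le K\le N$. For $c$ small enough in terms of $s$, the assumption $m\le cd/\epsilon^2$ implies $m\le KNr/2$.

The domain is $\{1,\dots,K\}\times\mathbb F_2^b$, with the uniform marginal. Let $\chi_u(x)=(-1)^{u\cdot x}$. The class consists of the maps $(j,x)\mapsto\chi_{u_j}(x)$ for $u_1,\dots,u_K\in\mathbb F_2^b$. It has at most $2^d$ members, so its VC dimension is at most $d$.

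Draw $\theta_1,\dots,\theta_K$ independently. Each equals a null symbol $\bot$ with probability $1/4$ and is otherwise uniform on $\mathbb F_2^b$. Put $\chi_\bot=0$. The label at $(j,x)$ is the sign of a $\mathcal N(\sigma\chi_{\theta_j}(x),1)$ variable. Its conditional mean is $\beta\chi_{\theta_j}(x)$, where
$$\beta=\Pr(|\mathcal N(0,1)|\le\sigma)\ge\sigma/2=16\epsilon.$$
Every such instance is well-specified.

Call block $j$ *missed* if $\theta_j\ne\bot$ and $f(j,\cdot)$ differs from $\chi_{\theta_j}$ on more than a quarter of $\mathbb F_2^b$. The excess risk is at least $4\epsilon$ times the fraction of missed blocks. A successful output therefore misses at most a quarter of the blocks. So the expected fraction missed is at most $\frac23\cdot\frac14+\frac13=\frac12$.

Encode the transcript in at most $B$ bits, using $O(\log N)$ bits per message. We will show that
$$B=\Omega\big(KN^{1-s/2}\big).\tag{6}$$
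The cost is then $\Omega(dN^{1-s/2}/\log^2N)$, which implies the theorem.

We may assume $B\le N^2$, since otherwise (6) holds. At most $B$ sites speak in any run. The samples are identically distributed, so we may number the sites in the order in which they first speak. Thus we may assume $k\le N^2$.

*Passing to Gaussian inputs.* Give each site $r$ independent $\mathcal N(\sigma\chi_{\theta_j}(x),1)$ variables for every point $(j,x)$. The site draws $m$ uniform instances. It labels the $t$-th visit to a point by the sign of that point's $t$-th variable, and it uses the label $+1$ if $t>r$.

The expected number of visits to a point is at most $r/2$. By the Chernoff bound, some site visits some point more than $r$ times with probability at most $kKNe^{-r/6}\le1/N$. So in this experiment the expected fraction missed is at most $1/2+1/N$. Fix the public randomness so that this bound still holds. The transcript $\Pi$ now determines $f$.

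Let $S_{ijx}$ be the sum of site $i$'s $r$ variables at $(j,x)$, and define
$$G_{iju}=\frac1{\sqrt{Nr}}\sum_x\chi_u(x)S_{ijx}.$$
Given $\theta$, these are independent, with
$$G_{iju}\sim\mathcal N(a\mathbf 1\{\theta_j=u\},1),\qquad a=\sigma\sqrt{Nr}\le\sqrt{c_0\log N}.$$
They determine the sums $S_{ijx}$, and given the sums the law of the original variables does not depend on $\theta$. We may therefore regard the $G_{iju}$ as the inputs of a protocol with private randomness. By conditional independence,
$$\sum_{i,j,u}I(\Pi;G_{iju}\mid\theta)\le I(\Pi;G\mid\theta)\le B.\tag{7}$$

*One coordinate.* Fix $j$, $u$, and the values $\theta_{-j}$ in the other blocks. Let $\Pi_\bot$ and $\Pi_u$ be the laws of the transcript when $\theta_j=\bot$ and when $\theta_j=u$. Let $I_{ju}=\sum_iI(\Pi;G_{iju})$, computed under $\theta_j=\bot$. We claim that
$$\mathrm{TV}(\Pi_\bot,\Pi_u)\le\frac1N+3M\sqrt{I_{ju}},\qquad M=2N^{s/4}.\tag{8}$$

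Let $\Gamma$ be $\mathcal N(a,1)$ conditioned on being at most $a+\sqrt{6\log N}$. The conditioning removes mass at most $N^{-3}$. So if every $G_{iju}$, $i\le k$, is drawn from $\Gamma$, the resulting transcript law $\Pi_u'$ is within $1/N$ of $\Pi_u$ in total variation. The density $\ell$ of $\Gamma$ with respect to $\mathcal N(0,1)$ satisfies
$$0\le\ell\le2\exp\big(a^2/2+a\sqrt{6\log N}\big)\le2N^{3\sqrt{c_0}}=M.$$

In the rest of this step, expectations are under $\theta_j=\bot$. Put
$$\Delta_i=\mathbb E[\ell(G_{iju})\mid\Pi]-1,\qquad v=\sum_i\mathbb E\Delta_i^2.$$
Pinsker's inequality, applied to the posterior of $G_{iju}$ given $\Pi$, gives $\mathbb E\Delta_i^2\le M^2I(\Pi;G_{iju})$. Hence $v\le M^2I_{ju}$.

Given $(G_{iju})_{i\le k}$, the probability of any transcript is a product of one factor per site, because the sites' other inputs and private coins are independent. Consequently, switching the sites in a set $A$ from $\mathcal N(0,1)$ to $\Gamma$ multiplies the probability of the transcript by $\prod_{i\in A}(1+\Delta_i)$. Each such product is a likelihood ratio and has mean one. Taking $|A|=1$ and $|A|=2$ shows that the $\Delta_i$ are centered and uncorrelated. Thus $\mathbb E(\sum_i\Delta_i)^2=v$.

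Next we have the pointwise bound
$$\Big(1-\prod_i(1+\Delta_i)\Big)_+\le\Big|\sum_i\Delta_i\Big|+4\sum_i\Delta_i^2.$$
If $\sum_i\Delta_i^2>1/4$, this holds because the left side is at most one. Otherwise it follows from $1-e^t\le-t$ and from $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Taking expectations,
$$\mathrm{TV}(\Pi_\bot,\Pi_u')\le\min\{1,\sqrt v+4v\}\le3\sqrt v.$$
This proves (8).

*Averaging.* Each block is null with probability $1/4$. So by (7), the average of $I_{ju}$ over $j$, $u$ and $\theta_{-j}$ is at most $4B/(KN)$. By (8) and Jensen's inequality, the average of $\mathrm{TV}(\Pi_\bot,\Pi_u)$ is at most $1/N+6M\sqrt{B/(KN)}$.

By Parseval's identity, any function $f(j,\cdot)$ has correlation at least $1/2$ with at most four characters. Hence, under $\Pi_\bot$ and for uniform $u$, it differs from $\chi_u$ on more than a quarter of the block with probability at least $1-4/N$. Passing from $\Pi_\bot$ to $\Pi_u$, the expected fraction missed is at least
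$$\frac34\Big(1-\frac5N-6M\sqrt{\frac B{KN}}\Big).$$
This is at most $1/2+1/N$. Since $N\ge100$, we get $6M\sqrt{B/(KN)}\ge1/4$, which is (6). $\square$

### Proof of Lemma 5.1

Set $\kappa_0=\epsilon/4$ and $\tau=\epsilon/480$. Let $\mathcal F$ be the class of majority votes of $T$ members of $\mathcal H$, and let $D=O(dT\log T)$ bound its VC dimension. Put
$$\lambda=C\big(D\log(em/D)+\log(2k/\delta)\big)/m.$$
The stated sample size ensures $\lambda\le\tau^{2-\alpha}/(16a)$.

Consider one site, drop its index, and let $P_m$ be its empirical measure. In place of (1), the site chooses any $u\in[-1,1]^m$ and $h\in\mathcal H$ such that $u_jh(x_j)\ge0$ for all $j$ and
$$|\langle u-y,f-g\rangle|\le\sqrt{\lambda P_m(f\ne g)}\quad\text{for all }f,g\in\mathcal F.$$
If there is no such pair, it takes $u=y$. Define $L$ by (2).

The following hold together with probability at least $1-\delta/(2k)$. First, $(\mu,h^*)$ is a feasible pair. This follows from Hoeffding's inequality given the instances, with a union bound over the at most $(em/D)^{2D}$ pairs of labelings. Second, all $f\in\mathcal F$ satisfy
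$$P_m(f\ne h^*)\le2P(f\ne h^*)+\lambda,\qquad\big|\tfrac12\langle y,h^*-f\rangle-\mathcal E(f)\big|\le\sqrt{\lambda P(f\ne h^*)}+\lambda.$$
This follows from (F2), applied to the sets $\{f\ne h^*,\,Y=h^*\}$ and $\{f\ne h^*,\,Y\ne h^*\}$.

Since $L(f)-L(h^*)=\frac12\langle u,h^*-f\rangle$, we obtain
$$|L(f)-L(h^*)-\mathcal E(f)|\le2\sqrt{\lambda P(f\ne h^*)}+2\lambda\le\tfrac12\mathcal E(f)+\tau.$$
The last step uses $P(f\ne h^*)\le a\,\mathcal E(f)^\alpha\le a\,\tau^{\alpha-2}(\mathcal E(f)+\tau)^2$ and the bound on $\lambda$.

The chosen $h$ has $L(h)=0$, so taking $f=h$ gives $L(h^*)\le\tau$. For general $f\in\mathcal F$ we get $\mathcal E(f)\le2L(f)+2\tau$. These conclusions hold at all sites with probability at least $1-\delta/2$, and then $\omega_\infty\le\tau$.

Lemma 3.1, with failure probability $\delta/2$, now gives $\max_iL_i(f)\le\epsilon/4$. Hence $\max_i\mathcal E_i(f)\le\epsilon$. $\square$
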